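\documentclass[11pt]{article}
\usepackage[colorlinks]{hyperref}
\usepackage[toc,page]{appendix}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\DeclareMathOperator{\Var}{Var}

\title{Confidence Sets for the Source of a Diffusion\\ in Cayley Graphs of Linear Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of locating the source of a diffusion with exponential delays on a known graph with cycles, given only the set of infected nodes. Suppose the graph is a Cayley graph of a linear group that has exponential growth and no infinite unipotent normal subgroup. We prove that a bounded number of most likely nodes forms a confidence set, however many nodes are infected. The bound is polynomial in the inverse error probability when the matrices have algebraic entries. This covers products of regular trees with each other and with $\ZZ^m$, and every Cayley graph of $\SL_d(\ZZ)$ for $d\ge2$. We obtain polynomial bounds for several amenable groups as well, including the lamplighter group. The proofs rest on a weighted centrality and a determinant statistic whose fluctuations come mainly from edges near the source. We also give a bounded-degree graph with positive expansion, but without transitive symmetry, on which bounded confidence sets do not exist.
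\end{abstract}

\section{Introduction}

A rumor, a computer virus or a disease often comes to attention only after it has reached many nodes of a network. By then the order of the infections may be lost, and all that remains is a list of the infected nodes. A basic question is how much this list says about where the spread began, and whether that information survives as the list grows.

Shah and Zaman~\cite{shah,shah2} formalized this question and analyzed the rumor centrality estimator on regular, geometric and random trees. Bubeck, Devroye and Lugosi~\cite{bubeck} showed that the root of a uniform or preferential attachment tree lies, with probability $1-\epsilon$, in a set whose size depends only on $\epsilon$. Khim and Loh~\cite{khim} proved the same for a diffusion on a regular tree of degree at least three, and Addario-Berry et al.~\cite{addario} found the optimal size there to be $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$. Recent work treats growing trees with added noise edges~\cite{devroye} and traces of random walks~\cite{goenka}.

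Khim and Loh named the passage to more general networks as the main open direction. Dawkins, Li and Xu~\cite{dawkins} construct valid confidence sets on arbitrary networks, but do not show that their size stays bounded. The arguments for trees are of little help here. They use the fact that deleting an edge splits the infection into two parts that evolve as a P\'olya urn. Already in the product of a tree with a line, no finite set of edges separates the graph into two infinite parts. Moreover, the position of the source along the line must be recovered, although this is impossible on the line alone.

Our main contribution is to establish bounded confidence sets, from the infected set alone, on a broad class of homogeneous graphs that need not resemble trees at any scale. We show that on \emph{every} Cayley graph of exponential growth, the image of the source under \emph{any} completely reducible matrix representation can be confined to a bounded set. This locates the source itself in every linear group of exponential growth that has no infinite unipotent normal subgroup, for every finite generating set. We also treat the lamplighter groups $(\ZZ/p)\wr\ZZ$ for $p$ prime, the Baumslag--Solitar groups $BS(1,m)$ for $m\ge2$, and other affine groups. These are amenable, so expansion is not necessary for bounded confidence sets. An example shows that it is not sufficient either. We do not settle all groups of exponential growth, and our methods do not apply to $\ZZ^m$ itself.

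Several of our tools come from other subjects. The moment bounds are tree-graph inequalities in the manner of Aizenman and Newman~\cite{aizenman}. Exponentially weighted particle counts are classical for branching random walks~\cite{biggins}. Hutchcroft~\cite{hutch1,hutch2} has used exponential growth and tilted two-point sums in percolation. The use of finitely many group elements to put matrices in general position is familiar from Abels, Margulis and Soifer~\cite{ams}.

Section~\ref{SecBackground} introduces the model and the estimators, and Section~\ref{SecMain} states the results. Section~\ref{SecExample} gives the example. The theorems are proved in Section~\ref{SecProofs}, with supporting lemmas proved in the appendices. Section~\ref{SecDiscussion} lists open problems.

\section{Background and Estimators}
\label{SecBackground}

Let $\Gamma$ be a group with identity $o$, and let $S\not\ni o$ be a finite symmetric generating set. The Cayley graph $\GG$ has edges $\{x,xs\}$ for $x\in\Gamma$ and $s\in S$, and $|x|$ is the graph distance from $o$ to $x$. Except in Section~\ref{SecExample}, we assume that $\GG$ has \emph{exponential growth}: for some $c>0$, every ball of integer radius $r$ has at least $e^{cr}$ vertices.

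Edges carry independent exponential delays of mean one. Let $T(x,y)$ be the least total delay of a path from $x$ to $y$. Almost surely the optimal paths, or geodesics, are unique, and those from a given vertex form a tree. Write
\[
B_t(y)=\{x:T(y,x)\le t\},\qquad B_t=B_t(o).
\]
We observe the set $A_n$ of the $n$ vertices closest to the source in the metric $T$. We observe neither the elapsed time nor the edges that carried the infection. The sequence $(A_n)$ is a Markov chain that adds the outer endpoint of a uniformly chosen boundary edge. On a regular tree, this is the model of~\cite{khim}.

A \emph{rule} is a possibly randomized function of $A_n$. It is \emph{equivariant} if multiplying the input on the left by $g$ multiplies the output on the left by $g$, in law. The error probability of such a rule is the same for all sources, so we take the source to be $o$ unless we write $\prob_v$.

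The maximum likelihood set $H_K(A)$ consists of the $K$ vertices $v\in A$ with the largest values of $\prob_v\{A_n=A\}$, with ties broken uniformly at random. If $n\le K$, it is all of $A$. As for growing trees~\cite{bubeck,crane}, it is optimal.

\begin{lem}
\label{LemML}
If an equivariant rule returns at most $K$ vertices and misses the source with probability at most $\epsilon$, then $\prob\{o\notin H_K(A_n)\}\le\epsilon$.
\end{lem}

We never compute the likelihood. Instead we work with
\[
p_t(x)=\prob\{T(o,x)\le t\}=p_t(x^{-1}),\qquad m_t(w)=\sum_{x\in\Gamma}p_t(x)w(x).
\]
A function $w>0$ is submultiplicative if $w(xy)\le w(x)w(y)$. Lemma~\ref{LemML} and the next lemma are proved in Appendix~\ref{AppAux}.

\begin{lem}
\label{LemBasic}
\leavevmode
\begin{enumerate}
\item[(a)] If $w$ is submultiplicative, then $m_t(w)<\infty$ and $m_{t+s}(w)\le C_w\,m_t(w)m_s(w)$ for all $s,t\ge0$. In particular, $t^{-1}\log m_t(w)$ converges.
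\item[(b)] The growth rate $\lambda=\lim_t t^{-1}\log m_t(1)$ is positive. There are $\eta,C>0$ such that $m_t(e^{\eta|\cdot|})\le Ce^{5\lambda t/4}$ for all $t$.
\item[(c)] For $g,h\in\Gamma$, we have $p_t(x)\le C_{g,h}\,p_{t+1}(gxh)$ for all $x$ and $t$.
\end{enumerate}
\end{lem}

We fix $\eta$ as in the lemma and set $\beta=3\lambda/4$. Our auxiliary estimators are built from the following objects.

\begin{defn}
\label{DefGauge}
A \emph{gauge} of order $k$ is a pair $(f,\omega)$. Here $f:\Gamma\to[1,\infty)$ is submultiplicative with $f(o)=1$, and $\omega:\Gamma^k\to[0,\infty)$ is invariant under simultaneous left multiplication. We require a constant $C$ such that, for all $g,x_1,\dots,x_k$,
\begin{equation}
\label{EqnGauge}
f(g)\,\omega(x_1,\dots,x_k)\le C\prod_{i=1}^k\big(f(x_i)+f(gx_i)\big).
\end{equation}
The gauge is \emph{nondegenerate} if for each $\theta\in(0,1]$ there is $c_0>0$ such that, for infinitely many positive integers $t$, some number $M=M_t$ satisfies
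\begin{align}
m_u(f^\theta)&\le Me^{-\beta(t-u)}\qquad(u=0,1,\dots,t),\label{EqnRecord}\\
\sum_{x\in\Gamma^k}\omega(x)^\theta\prod_{i=1}^kp_t(x_i)&\ge c_0M^k.\label{EqnNondeg}
\end{align}
\end{defn}

Put $\ell_f(g)=\log f(g)+\log f(g^{-1})$, so that $\ell_f(u^{-1}v)$ is a pseudometric on $\Gamma$. For a finite set $A$, define
\[
Z_v(A)=\sum_{x\in A}f(v^{-1}x)^\theta,\qquad W(A)=\sum_{x\in A^k}\omega(x)^\theta.
\]
We call $Z_v$ the \emph{weighted centrality}. It is an exponential version of distance centrality, whose minimizer on a tree is the rumor center~\cite{shah}. The statistic $W$ is increasing in $A$ and invariant under translation.

Apply~\eqref{EqnGauge} to $g=v^{-1}u$ and the points $u^{-1}x_i$, raise it to the power $\theta$, and sum over $A^k$. This gives
\begin{equation}
\label{EqnCertificate}
f(v^{-1}u)^\theta\,W(A)\le C\big(Z_u(A)+Z_v(A)\big)^k\qquad(u,v\in\Gamma).
\end{equation}
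Thus a large value of $W$ certifies that all vertices of small weighted centrality are close to each other.

Constants $c,C>0$ may change from line to line. They may depend on the graph, the representation, the gauge and $\theta$, but not on $n$, $t$, $r$, $R$ or $\epsilon$.

\section{Main Results}
\label{SecMain}

All bounds in this section hold for every $n$ and every finite generating set, with constants that depend on the generating set.

\subsection{Linear Groups}

A representation is \emph{completely reducible} if it is a direct sum of irreducible ones. Let $\Qbar$ be the field of algebraic numbers. Our first theorem, proved in Section~\ref{SecThmLinear}, assumes nothing about $\Gamma$ except exponential growth.

\begin{theorem}
\label{ThmLinear}
Let $\GG$ be a Cayley graph of $\Gamma$ with exponential growth. Let $\rho:\Gamma\to\GL_d(\KK)$ be a completely reducible representation over an algebraically closed field. For each $\epsilon\in(0,1)$ there is $K<\infty$ such that, for every $n$, some equivariant rule returns a set $H\subseteq\Gamma$ with
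\[
|\rho(H)|\le K\qquad\text{and}\qquad\prob\{o\notin H\}\le\epsilon.
\]
If $\KK=\Qbar$, we may take $K\le C\epsilon^{-C}$.
\end{theorem}

When the kernel is finite, we obtain confidence sets for the source itself. The short deduction is in Appendix~\ref{AppCor}.

\begin{cor}
\label{CorLinear}
Let $\Gamma$ have exponential growth and a completely reducible representation with finite kernel over an algebraically closed field $\KK$. Then for each $\epsilon\in(0,1)$ there is $K<\infty$ with
\begin{equation}
\label{EqnConfidence}
\sup_{n\ge1}\prob\{o\notin H_K(A_n)\}\le\epsilon,
\end{equation}
and $K\le C\epsilon^{-C}$ if $\KK=\Qbar$. Such a representation exists whenever $\Gamma\le\GL_d(\KK)$ has no infinite normal subgroup consisting of unipotent matrices.
\end{cor}

For instance, the polynomial bound holds for $\SL_d(\ZZ)$ with $d\ge2$, whose standard representation is irreducible. It holds for the free product of $d\ge3$ copies of $\ZZ/2$, whose Cayley graph is the $d$-regular tree. Indeed, this group is linear over $\ZZ$ and has no infinite nilpotent normal subgroup, while unipotent groups are nilpotent.

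The existence of the required representation over $\Qbar$ is preserved by direct products. It also holds for $\ZZ^m$, represented by diagonal matrices with powers of $2$. Hence the polynomial bound applies to any finite, nonempty product of regular trees of degree at least three, and to its product with $\ZZ^m$. On a single tree, the bounds of~\cite{khim,addario} are sharper.

\subsection{Amenable Groups}

For a nonzero element $q$ of a field, let $\Gamma_q$ be the group of maps $z\mapsto q^hz+b$, where $h\in\ZZ$ and $b$ lies in the ring generated by $q$ and $q^{-1}$. It is generated by $z\mapsto qz$ and $z\mapsto z+1$. It is solvable, and therefore amenable. In the cases below, the translations form an infinite unipotent normal subgroup, and a further argument is needed.

\begin{theorem}
\label{ThmAffine}
Suppose that either
\begin{enumerate}
\item[(i)] $q$ is an indeterminate over the prime field $\mathbb{F}_p$, or
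\item[(ii)] $q$ is a nonzero algebraic number with no Galois conjugate of modulus one.
\end{enumerate}
Then on every Cayley graph of $\Gamma_q$, inequality~\eqref{EqnConfidence} holds with $K\le C\epsilon^{-C}$.
\end{theorem}

Case (i) is the lamplighter group $(\ZZ/p)\wr\ZZ$. In case (ii), an integer $q=m\ge2$ gives $BS(1,m)$, and $q=(3+\sqrt5)/2$ gives a lattice $\ZZ^2\rtimes\ZZ$ in Sol geometry. The proof is in Section~\ref{SecThmAffine}.

\subsection{Weighted Centrality Analysis}

Both theorems follow from a tail bound for a point estimator, proved in Section~\ref{SecThmGauge}.

\begin{theorem}
\label{ThmGauge}
Let $(f,\omega)$ be a nondegenerate gauge on a Cayley graph of exponential growth. For every $n$, some equivariant rule returns a vertex $\hat v$ with
\[
\prob\{\ell_f(\hat v)>R\}\le Ce^{-cR}\qquad(R\ge0).
\]
\end{theorem}

The rule simulates a continuation of the diffusion until $W$ reaches a prescribed level, and then minimizes the weighted centrality. Because of this simulation step, it is enough to understand the diffusion along one sequence of times. We make no claim of computational efficiency.

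\section{An Example without Transitive Symmetry}
\label{SecExample}

Khim and Loh~\cite{khim} gave an asymmetric tree on which their estimators fail but can be repaired. On graphs with cycles, asymmetry can defeat every estimator, even when the degrees are bounded and the graph expands.

Fix an alphabet of size $d\ge2$. The vertices of $\GG_d^*$ are pairs $(x,b)$. Here $x$ is a word of some length $h\ge0$, and $b=(b_j)_{j>h}$ is a binary sequence with finitely many ones. We join $(x,b)$ to each of the $d$ pairs obtained by appending a letter to $x$ and deleting the entry $b_{h+1}$. This is one half of a Diestel--Leader graph~\cite{diestel}. It is connected, and its degrees are at most $d+2$.

\begin{prop}
\label{PropExample}
Every finite set $A$ of vertices of $\GG_d^*$ has at least $(d-2)|A|$ boundary edges. Nevertheless, for any $K$ and any rules $H^{(n)}$ that return at most $K$ vertices,
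\[
\lim_{n\to\infty}\inf_v\prob_v\{v\in H^{(n)}(A_n)\}=0.
\]
\end{prop}

The proof is in Appendix~\ref{AppCor}. For $d=2$, the graph is the part of a Cayley graph of $(\ZZ/2)\wr\ZZ$ in which the lamplighter stays on a half-line. So the source can be found for the lamplighter on the line, by Theorem~\ref{ThmAffine}, but not for the lamplighter on the half-line.

\section{Proofs of Theorems}
\label{SecProofs}

We use three standard inequalities for independent delays. Call an event \emph{decreasing} if it is preserved when delays are reduced.
\begin{itemize}
\item Harris's inequality~\cite{harris}: the probability that finitely many decreasing events all occur is at least the product of their probabilities.
\item The BK inequality~\cite{bk}, in the form for continuous variables~\cite{agh}: the probability that finitely many decreasing events are certified by the delays on pairwise disjoint finite edge sets is at most the product of their probabilities.
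\item The Efron--Stein inequality~\cite{blm}: for square-integrable $U$, we have $\Var U\le\sum_e\|U-\E_eU\|_2^2$, where $\E_e$ averages over the delay of $e$.
\end{itemize}

\subsection{Proof of Theorem~\ref{ThmGauge}}
\label{SecThmGauge}

Choose an integer $N\ge2$ with $N\eta/8>\log(2|S|)$. Since $f(x)\le(\max_Sf)^{|x|}$, we can fix $\theta\in(0,1]$ such that $w=f^\theta$ satisfies
\begin{equation}
\label{EqnTheta}
w(x)^{2kN}\le e^{\eta|x|}\qquad(x\in\Gamma).
\end{equation}
Let $t$ and $M$ satisfy~\eqref{EqnRecord} and~\eqref{EqnNondeg}. Then $M\ge m_t(1)$, which tends to infinity with $t$. There are only finitely many connected sets of size $n$ up to translation. We may therefore take $t$ so large that all of them have $W<c_0M^k/2$.

Let $n^*$ be the first index with $W(A_{n^*})\ge c_0M^k/2$. We will see that it is almost surely finite. Since $n^*>n$, the Markov property lets us simulate $A_{n^*}$ from $A_n$ without knowing the source. Let $\hat v$ be a uniformly chosen minimizer of $Z_v(A_{n^*})$ over $v\in A_{n^*}$. This rule is equivariant. In analyzing it, we may replace the simulated continuation by the true one.

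Write $X_u=Z_o(B_u)$, so that $\E X_u=m_u(w)$. The next two lemmas are proved in Appendix~\ref{AppGauge}.

\begin{lem}
\label{LemMoments}
For integers $0\le u\le t$ and $1\le j\le2kN$, we have
\[
\E X_u^j\le C\big(Me^{-\beta(t-u)}\big)^j.
\]
\end{lem}

Set $U_y=W(B_t(y))/M^k$. Taking $g=o$ in~\eqref{EqnGauge} gives
\begin{equation}
\label{EqnOmegaUpper}
\omega(x)^\theta\le C\prod_{i=1}^kw(x_i),
\end{equation}
so $U_y$ is square-integrable by Lemma~\ref{LemMoments}. Harris's inequality and~\eqref{EqnNondeg} give $\E U_y\ge c_0$. Let $I(e)=\|U_o-\E_eU_o\|_2$, and let $|e|$ be the distance from $o$ to the nearer endpoint of $e$.

\begin{lem}
\label{LemInfluence}
For every $r\ge0$, we have $\sum_{|e|\ge r}I(e)^2\le Ce^{-\eta r/8}$.
\end{lem}

Fix an integer $r\ge1$. Let $F$ be a maximal subset of the graph ball of radius $Lr$ around $o$ with pairwise distances at least $2r$. A graph ball of radius $2r$ has at most $(|S|+1)^{2r}$ vertices. By exponential growth, $|F|\ge e^r$ if the integer constant $L$ is large enough.

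Split $I=I'+I''$, where $I'$ is the restriction of $I$ to $\{|e|<r\}$. The translates $I'(y^{-1}\cdot)$, for $y\in F$, have disjoint supports. The Efron--Stein inequality and translation invariance give
\[
\Var\Big(\frac1{|F|}\sum_{y\in F}U_y\Big)
\le\sum_e\Big(\frac1{|F|}\sum_{y\in F}I(y^{-1}e)\Big)^2
\le\frac{2\|I'\|_{\ell^2}^2}{|F|}+2\|I''\|_{\ell^2}^2\le Ce^{-cr}.
\]
By Chebyshev's inequality, some $y\in F$ has $U_y\ge c_0/2$, except with probability $Ce^{-cr}$.

For $y\in F$, the time $T(o,y)$ is at most the total delay of a fixed path with at most $Lr$ edges. Hence $\prob\{T(o,y)>s\}\le2^{Lr}e^{-s/2}$. Take $s=L'r$ for a large constant $L'$. A union bound shows that $F\subseteq B_s$, except with probability $e^{-r}$.

When both events occur, $B_{t+s}$ contains $B_t(y)$ for all $y\in F$, so $W(B_{t+s})\ge c_0M^k/2$. Therefore $A_{n^*}\subseteq B_{t+s}$. Letting $r\to\infty$ also shows that $n^*<\infty$ almost surely.

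Finally, Lemma~\ref{LemBasic} gives $\E X_{t+s}\le CMe^{5\lambda s/4}$. By Markov's inequality, with probability at least $1-Ce^{-cr}$ we have
\[
Z_{\hat v}(A_{n^*})\le Z_o(A_{n^*})\le X_{t+s}\le Me^{Cr}.
\]
Apply~\eqref{EqnCertificate} to $A_{n^*}$ and the pair $\{o,\hat v\}$, in both orders. The factors $M^k$ cancel, leaving $\ell_f(\hat v)\le Cr$. No constant depends on $t$, so none depends on $n$. This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{ThmLinear}}
\label{SecThmLinear}

We need two gauges, which are verified in Appendix~\ref{AppLinear}. In both, $\KK_0$ is a field with an absolute value $|\cdot|$, archimedean or not. For a matrix $X$ over $\KK_0$, put $\|X\|=\max_i\sum_j|X_{ij}|$.

\begin{lem}
\label{LemMatrix}
Let $\sigma:\Gamma\to\GL_d(\KK_0)$ be a homomorphism whose image spans all $d\times d$ matrices, and let $k=d^2$. Let $D(X_1,\dots,X_k)$ be the determinant of $k$ matrices regarded as vectors in $\KK_0^k$, and put $\delta(x)=|\det\sigma(x)|^{1/d}$. Then
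\[
f(x)=\frac{\|\sigma(x)\|}{\delta(x)},\qquad
\omega(x_1,\dots,x_k)=\frac{|D(\sigma(x_1),\dots,\sigma(x_k))|}{\delta(x_1)\cdots\delta(x_k)}
\]
define a nondegenerate gauge.
\end{lem}

\begin{lem}
\label{LemAffine}
Let $a:\Gamma\to\KK_0^\times$ be a homomorphism, and let $b:\Gamma\to\KK_0$ satisfy $b(xy)=b(x)+a(x)b(y)$. Put $\alpha(x)=\max\{|a(x)|,|a(x)|^{-1}\}$. Then
\[
f(x)=\alpha(x)+|b(x^{-1})|,\qquad\omega(x,y)=|a(x)/a(y)|
\]
define a gauge of order two. Let $\lambda_\theta=\lim_tt^{-1}\log m_t(|a|^\theta)$. The gauge is nondegenerate if $b\equiv0$, or if $\lambda_\theta>\lambda$ for every $\theta\in(0,1]$.
\end{lem}

Choose a basis in which $\rho$ is block diagonal with irreducible blocks. The entries of all the matrices $\rho(g)$ lie in a finitely generated ring $\mathcal R$. Let $\KK_0$ be its field of fractions. By Burnside's theorem, the image of each block spans the full matrix algebra over $\KK$, and hence also over $\KK_0$.

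We use the following theorem of Guentner, Higson and Weinberger~\cite[Section~2]{ghw}. For a finitely generated subring $\mathcal R$ of a finitely generated field, there is a sequence of absolute values $|\cdot|_j$ on the field such that
\begin{equation}
\label{EqnGHW}
\{z\in\mathcal R:|z|_j\le N_j\text{ for all }j\}\quad\text{is finite for every sequence }(N_j)\text{ of positive numbers}.
\end{equation}

For each block $\sigma$ and each $j$, take the gauge of Lemma~\ref{LemMatrix}, and the gauge of Lemma~\ref{LemAffine} with $a=\det\sigma$ and $b\equiv0$. Enumerate the resulting functions $\ell_f$ as $\ell_1,\ell_2,\dots$, and let $\hat v_i$ be the estimators from Theorem~\ref{ThmGauge}. Choose $R_i$, independent of $n$, with $\prob\{\ell_i(\hat v_i)>R_i\}\le\epsilon2^{-i}$. The equivariant set
\begin{equation}
\label{EqnH}
H=\{v\in\Gamma:\ell_i(\hat v_i^{-1}v)\le R_i\text{ for all }i\}
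\end{equation}
contains $o$ with probability at least $1-\epsilon$.

If $u,v\in H$, then $\ell_i(u^{-1}v)\le2R_i$ for all $i$. The two gauges attached to $\sigma$ and $|\cdot|_j$ together bound the norm of $\sigma(u^{-1}v)$ in that absolute value. By~\eqref{EqnGHW}, the matrix $\rho(u^{-1}v)$ lies in a finite set determined by the numbers $R_i$. This bounds $|\rho(H)|$ independently of $n$.

If $\KK=\Qbar$, then $\KK_0$ is a number field. There is a finite set $\Sigma$ of its places, including the archimedean ones, such that $\mathcal R$ is integral outside $\Sigma$. In this case we use only the absolute values in $\Sigma$. There are finitely many gauges, so we can take $R_i\le C\log(2/\epsilon)$ for all $i$. The bound $K\le C\epsilon^{-C}$ now follows from the standard count below, proved in Appendix~\ref{AppAux}. \qed

\begin{lem}
\label{LemCount}
Let $\Sigma$ be a finite set of places of a number field that includes the archimedean ones. For $R\ge0$, at most $Ce^{CR}$ elements are integral outside $\Sigma$ and have absolute value at most $e^R$ at every place in $\Sigma$.
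\end{lem}

\subsection{Proof of Theorem~\ref{ThmAffine}}
\label{SecThmAffine}

Write $x\in\Gamma_q$ as $z\mapsto a(x)z+b(x)$, with $a(x)=q^{h(x)}$. In case (i), let $\Sigma$ consist of the two absolute values on $\mathbb F_p(q)$ given by the orders of vanishing at $0$ and at $\infty$. In case (ii), let $\Sigma$ be the finite set of places of $\mathbb Q(q)$ at which $|q|\ne1$. It includes all archimedean places by hypothesis, and every $b(x)$ is integral outside $\Sigma$.

For a suitable integer $m$, we have $|q^m|>2$ for one of these absolute values. The sums $\sum_{i<r}\xi_iq^{mi}$ with $\xi_i\in\{0,1\}$ are then distinct, and the corresponding translations have word length $O(r)$. Thus $\Gamma_q$ has exponential growth.

The following lemma, proved in Appendix~\ref{AppLinear}, supplies the remaining hypothesis of Lemma~\ref{LemAffine}.

\begin{lem}
\label{LemDrift}
On any Cayley graph of $\Gamma_q$, for every absolute value in $\Sigma$ and every $\theta\in(0,1]$, we have $\lambda_\theta>\lambda$.
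\end{lem}

Each element of $\Sigma$ therefore gives a nondegenerate gauge. Define $H$ by~\eqref{EqnH}, with all radii equal to $R=C\log(2/\epsilon)$, so that $\prob\{o\notin H\}\le\epsilon$.

For $u,v\in H$, we have $|h(u^{-1}v)|\le CR$, and $|b(u^{-1}v)|\le e^{2R}$ at every place in $\Sigma$. In case (i), this means that $b(u^{-1}v)$ is a Laurent polynomial over $\mathbb F_p$ with exponents in $[-CR,CR]$. In case (ii), Lemma~\ref{LemCount} applies. In both cases $|H|\le Ce^{CR}\le C\epsilon^{-C}$, and Lemma~\ref{LemML} completes the proof. \qed

\section{Conclusion and Future Directions}
\label{SecDiscussion}

We have shown that bounded confidence sets for the source of a diffusion exist on many graphs that are far from trees, including products with Euclidean factors and some amenable graphs. The main open question is whether they exist on every Cayley graph of exponential growth.

Among linear groups, Theorem~\ref{ThmLinear} leaves only the position along a unipotent normal subgroup undetermined. Theorem~\ref{ThmAffine} recovers this position in some cases where it is expanded by conjugation. We cannot yet treat the center of the Heisenberg group in its product with a free group. The lattices $\ZZ^m$ also need a different idea, since Lemmas~\ref{LemMoments} and~\ref{LemInfluence} rely on $\lambda>0$.

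Two quantitative questions remain as well. One is whether the subpolynomial size known for regular trees is attainable in Corollary~\ref{CorLinear}. The other is whether the weighted centrality can be applied directly to $A_n$, without simulating a continuation. That would give an efficient algorithm.

\newpage
\begin{appendices}

\section{Supporting Lemmas for Theorem~\ref{ThmGauge}}
\label{AppGauge}

Throughout the appendices, $\gamma(x)$ denotes the geodesic from $o$ to $x$.

\subsection{Proof of Lemma~\ref{LemMoments}}

We use induction on $j$. The case $j=1$ is~\eqref{EqnRecord}.

Let $j\ge2$ and $x_1,\dots,x_j\in B_u$. Let $y$ be the last vertex common to all the $\gamma(x_i)$, and put $s=\lfloor T(o,y)\rfloor$. We choose a nonempty proper subset $J$ of the indices as follows. If $y=x_i$ for some $i$, let $J=\{i\}$. Otherwise, let $J$ consist of the indices whose geodesics leave $y$ by the same edge as $\gamma(x_1)$.

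Since the geodesics form a tree, the three decreasing events
\[
\{T(o,y)\le s+1\},\qquad\{x_i\in B_{u-s}(y)\ \forall i\in J\},\qquad\{x_i\in B_{u-s}(y)\ \forall i\notin J\}
\]
are certified by disjoint edge sets. Apply the BK inequality, use $w(x_i)\le w(y)w(y^{-1}x_i)$, and sum over $y$, $s$, $J$ and the $x_i$. This yields
\[
\E X_u^j\le\sum_{s=0}^um_{s+1}(w^j)\sum_{i=1}^{j-1}\binom ji\,\E X_{u-s}^i\,\E X_{u-s}^{j-i}.
\]
By~\eqref{EqnTheta}, Lemma~\ref{LemBasic}(b) and the induction hypothesis, the right side is at most
\[
C\big(Me^{-\beta(t-u)}\big)^j\sum_{s\ge0}e^{(5\lambda/4-j\beta)s}.
\]
The series converges because $j\beta\ge3\lambda/2$. \qed

\subsection{Proof of Lemma~\ref{LemInfluence}}

For a vertex $y$ and an integer $0\le s\le t$, define
\[
Y_{y,s}=\mathbf 1\{\lfloor T(o,y)\rfloor=s\}\sum_{x\in B_t:\ y\in\gamma(x)}w(x).
\]
Suppose $x_1$ and $x_2$ both contribute to $Y_{y,s}$. Then the events $\{T(o,y)\le s+1\}$ and $\{x_1,x_2\in B_{t-s}(y)\}$ have disjoint certificates. The BK inequality and Lemma~\ref{LemMoments} give
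\begin{equation}
\label{EqnY}
\E Y_{y,s}^2\le p_{s+1}(y)w(y)^2\,\E X_{t-s}^2\le CM^2p_{s+1}(y)w(y)^2e^{-2\beta s}.
\end{equation}

Let $U_o'$ be the value of $U_o$ after the delay of $e$ is resampled. Then $I(e)^2=\E(U_o-U_o')_+^2$. A vertex of $B_t$ whose geodesic avoids $e$ stays in the ball after resampling. So every tuple lost from the sum $W$ has a coordinate whose geodesic uses $e$.

Let $y$ be an endpoint of $e$ with $|y|=|e|$. By~\eqref{EqnOmegaUpper},
\[
(U_o-U_o')_+\le CM^{-k}X_t^{k-1}\sum_{s=0}^tY_{y,s},
\]
and at most one term of this sum is nonzero.

Put $\kappa=1/N$. Since $Y_{y,s}\le X_t$, H\"older's inequality gives
\[
\E\big[X_t^{2k-2}Y_{y,s}^2\big]\le\big(\E Y_{y,s}^2\big)^{1-\kappa}\big(\E X_t^{(2k-2)N+2}\big)^\kappa.
\]
Combining this with~\eqref{EqnY} and Lemma~\ref{LemMoments}, we obtain
\[
I(e)^2\le C\sum_{s\ge0}\big(p_{s+1}(y)w(y)^2e^{-2\beta s}\big)^{1-\kappa}.
\]
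We have $w(y)^2\le e^{\eta|y|/2}$ by~\eqref{EqnTheta}, and $\kappa\le1/2$. Another use of H\"older's inequality gives
\begin{align*}
\sum_ye^{\eta|y|/8}\big(p_{s+1}(y)w(y)^2\big)^{1-\kappa}
&\le\sum_y\big(p_{s+1}(y)e^{\eta|y|}\big)^{1-\kappa}e^{-\eta|y|/8}\\
&\le m_{s+1}(e^{\eta|\cdot|})^{1-\kappa}\Big(\sum_ye^{-N\eta|y|/8}\Big)^\kappa
\le Ce^{5(1-\kappa)\lambda s/4}.
\end{align*}
The last sum over $y$ is finite by the choice of $N$. Each vertex lies on $|S|$ edges, and $2\beta-5\lambda/4=\lambda/4$. Therefore
\[
\sum_e\exp(\eta|e|/8)\,I(e)^2\le C\sum_{s\ge0}e^{-(1-\kappa)\lambda s/4}\le C,
\]
which implies the lemma. \qed

\section{Supporting Lemmas for Theorems~\ref{ThmLinear} and~\ref{ThmAffine}}
\label{AppLinear}

We first record a source of times satisfying~\eqref{EqnRecord}. Since $f\ge1$ and $\beta<\lambda$, the sequence $m_t(f^\theta)e^{-\beta t}$ tends to infinity. It therefore exceeds all its earlier values at infinitely many integers $t$. At each such \emph{record time}, condition~\eqref{EqnRecord} holds with $M=m_t(f^\theta)$.

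\subsection{Proof of Lemma~\ref{LemMatrix}}

The matrix norm is submultiplicative and satisfies $|\det X|\le\|X\|^d$. Hence $f$ is submultiplicative, $f\ge1$ and $f(o)=1$. Left multiplication by a matrix $Y$ acts on $d\times d$ matrices with determinant $(\det Y)^d$. As $k=d^2$, the function $\omega$ is invariant.

Cramer's rule for the identity matrix $\mathrm{Id}$ reads
\[
D(X_1,\dots,X_k)\,\mathrm{Id}=\sum_{i=1}^kD(X_1,\dots,X_{i-1},\mathrm{Id},X_{i+1},\dots,X_k)\,X_i.
\]
Multiplying on the left by $Y$ and taking norms gives
\[
|D(X_1,\dots,X_k)|\,\|Y\|\le k!\sum_{i=1}^k\|YX_i\|\prod_{j\ne i}\|X_j\|.
\]
Take $X_i=\sigma(x_i)$ and $Y=\sigma(g)$, and divide by $\delta(g)\prod_i\delta(x_i)$. This proves~\eqref{EqnGauge}.

For nondegeneracy, fix a finite set $F\subset\Gamma$ such that $\sigma(F)$ spans all matrices. Let $E_{ij}$ be the matrix units, and let $\varphi$ be any linear form on matrices. For every matrix $X$,
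\[
\varphi(E_{ij})X_{lm}=\varphi(E_{il}XE_{mj}).
\]
Expand $E_{il}$ and $E_{mj}$ in terms of $\sigma(F)$. For every matrix unit $E$ and every $x$, we obtain
\[
|\varphi(E)|^\theta f(x)^\theta\le C\sum_{g,h\in F}\left(\frac{|\varphi(\sigma(gxh))|}{\delta(gxh)}\right)^\theta,
\]
where $C$ does not depend on $\varphi$. Multiply by $p_{t-1}(x)$ and sum over $x$. Use Lemma~\ref{LemBasic}(a) on the left and Lemma~\ref{LemBasic}(c) on the right. For $t\ge1$, this gives
\begin{equation}
\label{EqnForm}
\sum_xp_t(x)\left(\frac{|\varphi(\sigma(x))|}{\delta(x)}\right)^\theta\ge c\,m_t(f^\theta)\,|\varphi(E)|^\theta.
\end{equation}

List the matrix units as $E_1,\dots,E_k$. The determinant $D$ is linear in each argument. Apply~\eqref{EqnForm} to one argument at a time, replacing the $i$th by $E_i$. Since $|D(E_1,\dots,E_k)|=1$, we get
\[
\sum_{x\in\Gamma^k}\omega(x)^\theta\prod_{i=1}^kp_t(x_i)\ge\big(c\,m_t(f^\theta)\big)^k.
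\]
Thus~\eqref{EqnRecord} and~\eqref{EqnNondeg} both hold at every record time. \qed

\subsection{Proof of Lemma~\ref{LemAffine}}

The function $\alpha+|b|$ is submultiplicative, because $\alpha\ge1$ is submultiplicative and $|b(xy)|\le|b(x)|+\alpha(x)|b(y)|$. Since $f(x)$ is its value at $x^{-1}$, so is $f$. Clearly $f(o)=1$ and $\omega$ is invariant.

Considering the cases $|a(g)|\ge1$ and $|a(g)|<1$ gives
\[
\alpha(g)\,\omega(x,y)\le f(gx)f(y)+f(x)f(gy).
\]
The identity $b((gy)^{-1})=b(y^{-1})+a(y)^{-1}b(g^{-1})$ gives
\[
|b(g^{-1})|\,\omega(x,y)\le f(x)\big(f(gy)+f(y)\big).
\]
Adding these inequalities proves~\eqref{EqnGauge}.

Write $\mu_t=m_t(|a|^\theta)$. The symmetry $p_t(x)=p_t(x^{-1})$ shows that $\mu_t=m_t(|a|^{-\theta})$. So the left side of~\eqref{EqnNondeg} equals $\mu_t^2$, and $m_t(\alpha^\theta)\le2\mu_t$. If $b\equiv0$, then $f=\alpha$, and both required conditions hold at every record time.

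Now suppose $\lambda_\theta>\lambda$. Split $\gamma(x)$ at a vertex $y$ and apply the BK inequality. For integers $u\ge0$, this gives
\begin{equation}
\label{EqnAlongPath}
\E\sum_{x\in B_u}\sum_{y\in\gamma(x)}\alpha(y)^\theta\le2\sum_{s=0}^u\mu_{s+1}\,m_{u-s}(1).
\end{equation}
Expanding $b(x)$ along $\gamma(x)$ yields $|b(x)|^\theta\le C\sum_{y\in\gamma(x)}\alpha(y)^\theta$. By the symmetry of $p_u$ and Lemma~\ref{LemBasic}(a), it follows that
\[
m_u(f^\theta)\le C\sum_{s=0}^u\mu_s\,m_{u-s}(1).
\]

Choose $\lambda<\lambda'<\beta'<\lambda_\theta$. Then $m_s(1)\le Ce^{\lambda's}$ for all $s$. Also $\mu_te^{-\beta't}\to\infty$, so there are infinitely many integers $t$ with $\mu_s\le\mu_te^{-\beta'(t-s)}$ for all integers $0\le s\le t$. For such $t$ and all integers $0\le u\le t$,
\[
m_u(f^\theta)\le C\mu_t\sum_{s=0}^ue^{-\beta'(t-s)+\lambda'(u-s)}\le C\mu_te^{-\beta'(t-u)}.
\]
Since $\beta'>\beta$, both~\eqref{EqnRecord} and~\eqref{EqnNondeg} hold with $M=C\mu_t$. \qed

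\subsection{Proof of Lemma~\ref{LemDrift}}

Suppose that $\lambda_\theta\le\lambda$. Fix a small $\zeta>0$, put $L=e|S|$, and let $t\to\infty$ through the integers. We divide the vertices $x\in B_t$ into three classes.

First, consider those for which $\gamma(x)$ has more than $Lt$ edges. A given path with $r$ edges has total delay at most $t$ with probability at most $t^r/r!$. So the expected number of such vertices is at most
\[
\sum_{r>Lt}\frac{(|S|t)^r}{r!}\le e^{-Lt}\exp(e|S|t)=1.
\]

Second, consider those for which some $y\in\gamma(x)$ has $|h(y)|>\zeta t$. Since $|q|\ne1$, such a $y$ has $\alpha(y)^\theta\ge e^{c\zeta t}$. By~\eqref{EqnAlongPath} and the assumption $\lambda_\theta\le\lambda$, the expected number of these vertices is at most $e^{(\lambda-c\zeta+o(1))t}$.

For each remaining $x$, expand $b(x)$ along $\gamma(x)$. The translation part of each generator is a fixed Laurent polynomial in $q$ with integer coefficients. Hence
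\[
b(x)=\sum_{|j|\le\zeta t+C}c_jq^j,\qquad c_j\in\ZZ,\qquad\sum_j|c_j|\le Ct,
\]
with $C$ independent of $\zeta$. The number of integer vectors in dimension $m$ with $\ell^1$-norm at most $l$ is at most $2^m\binom{l+m}{m}$. There are also at most $2\zeta t+1$ possible values of $h(x)$. So this class has at most $\exp(C\zeta\log(1/\zeta)t+o(t))$ members, which is at most $e^{\lambda t/2}$ if $\zeta$ is small and $t$ is large.

Adding the three bounds contradicts $m_t(1)=e^{(\lambda+o(1))t}$. \qed

\section{Proofs of Corollary~\ref{CorLinear} and Proposition~\ref{PropExample}}
\label{AppCor}

\subsection{Proof of Corollary~\ref{CorLinear}}

The set $H$ of Theorem~\ref{ThmLinear} satisfies $|H|\le|\ker\rho|\,|\rho(H)|$. Lemma~\ref{LemML} then gives~\eqref{EqnConfidence}.

For the last assertion, take a composition series of the $\Gamma$-module $\KK^d$, and let $\rho$ be the direct sum of its irreducible factors. In a basis adapted to the series, every element of $\ker\rho$ is triangular with ones on the diagonal. Thus $\ker\rho$ is a normal subgroup consisting of unipotent matrices, and it is finite by hypothesis. \qed

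\subsection{Proof of Proposition~\ref{PropExample}}

Call $|x|$ the height of $(x,b)$. Each vertex has $d$ neighbors at the next height and at most two at the previous one. So $d|A|$ edges lead upward from $A$, and at most $2|A|$ of them end in $A$. This proves the first claim.

Fix $m\ge1$, and consider the finite set
\[
Q_m=\{(x,b):|x|<m,\ b_j=0\text{ for all }j>m\}.
\]
For $\xi\in\{0,1\}^m$, let $\pi_\xi$ act on $(x,b)\in Q_m$ by adding $\xi_j$ to $b_j$ modulo two for $|x|<j\le m$. Let it fix all other vertices. Edges between vertices of height at most $m$ preserve the entries $b_j$ with $j>m$, and the defining formula is the identity at height $m$. Hence $\pi_\xi$ is a graph automorphism.

These automorphisms act transitively on the set $V_m$ of the $2^m$ vertices of height zero in $Q_m$. They also preserve every set $A\supseteq Q_m$. For such $A$, the likelihood $\prob_v\{A_n=A\}$ is therefore the same for all $v\in V_m$.

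Every vertex is eventually infected, so $\prob_v\{A_n\supseteq Q_m\}\to1$ for each $v$. Consequently,
\[
\limsup_{n\to\infty}\ 2^{-m}\sum_{v\in V_m}\prob_v\{v\in H^{(n)}(A_n)\}\le K2^{-m}.
\]
Letting $m\to\infty$ completes the proof. \qed

\section{Auxiliary Lemmas}
\label{AppAux}

\subsection{Proof of Lemma~\ref{LemML}}

Let $\chi(v,A)$ be the probability that the rule includes $v$ on input $A$. Then $0\le\chi\le1$ and $\sum_v\chi(v,A)\le K$. Choose one set $A$ from each translation class of connected sets of size $n$. Its translates containing $o$ are the sets $v^{-1}A$ with $v\in A$, and each occurs $|\mathrm{Stab}(A)|$ times. By equivariance, the probability that the rule includes the source is
\[
\sum_A\frac1{|\mathrm{Stab}(A)|}\sum_{v\in A}\prob_v\{A_n=A\}\,\chi(v,A).
\]
The equivariant rule $H_K$ maximizes every inner sum. \qed

\subsection{Proof of Lemma~\ref{LemBasic}}

Counting paths from $o$ gives, for $a\ge0$,
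\begin{equation}
\label{EqnPaths}
m_t(e^{a|\cdot|})\le\sum_{r\ge0}e^{ar}\frac{(|S|t)^r}{r!}=\exp(e^a|S|t).
\end{equation}
A submultiplicative $w$ is at most $Ce^{a|\cdot|}$ for some $a$, so $m_t(w)<\infty$.

For $x\in B_{t+s}$, let $y$ be the last vertex of $\gamma(x)$ in $B_t$. Let $z$ be the next vertex, or $z=y$ if $y=x$. The events $\{T(o,y)\le t\}$ and $\{T(z,x)\le s\}$ have disjoint certificates, so
\[
p_{t+s}(x)\le\sum_y\sum_{z\in y(S\cup\{o\})}p_t(y)\,p_s(z^{-1}x).
\]
Multiplying by $w(x)\le w(y)w(y^{-1}z)w(z^{-1}x)$ and summing proves the inequality in (a). The limit exists by Fekete's lemma, and it is finite because $m_t(w)\ge w(o)$.

If $|x|\le r$, then $\E T(o,x)\le r$, so $p_{2r}(x)\ge1/2$ by Markov's inequality. Exponential growth therefore gives $\lambda>0$. For $\eta\in(0,1)$, H\"older's inequality and~\eqref{EqnPaths} give
\[
m_t(e^{\eta|\cdot|})\le m_t(1)^{1-\eta}\exp(\eta e|S|t).
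\]
Taking $\eta$ small proves (b).

Finally, $T(o,gxh)\le T(o,g)+T(g,gx)+T(gx,gxh)$. Harris's inequality gives
\[
p_{t+1}(gxh)\ge p_{1/2}(g)\,p_t(x)\,p_{1/2}(h),
\]
which proves (c). \qed

\subsection{Proof of Lemma~\ref{LemCount}}

Let $P$ be the product of the rational primes below the finite places of $\Sigma$. For an integer $m\le C(R+1)$ depending only on $R$, each element $z$ being counted has $P^mz$ an algebraic integer. All conjugates of $P^mz$ have modulus at most $e^{C(R+1)}$. The algebraic integers form a lattice under the archimedean embeddings, so there are at most $Ce^{CR}$ possibilities for $P^mz$, and hence for $z$. \qed

\end{appendices}

\end{document}
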